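# OPTIMAL ESTIMATION OF THE DIRECTIONS OF POISSON CYLINDERS FROM HIT-OR-MISS PROBES

Claude

*Autonomous unpublished manuscript*

*Abstract.* A Boolean model of circular cylinders in $\mathbb R^3$, with intensity and radii between known positive bounds, is examined with $n$ test sets of bounded size. Each test reports whether its set is hit and errs with a fixed probability $\eta\in(0,1/2)$. We determine the minimax rate, over all sequential sampling designs, for estimating the directional distribution. It is $\log n/\sqrt n$ in the Wasserstein metric and $(\log n/n)^{1/4}$ in the Prohorov metric. In contrast, test segments placed in independent samples measure only the sine transform and cannot give a Wasserstein rate better than $n^{-1/8}$. Under a non-concentration condition on the directions, the optimal rates are attained by testing uniform random points in one ball of radius of order $\sqrt{n/\log n}$. For error-free tests the rates are determined up to logarithmic factors.

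*Keywords:* Boolean model, convex cylinder, directional distribution, minimax rate, point counting, sampling design, sine transform

*MSC 2020:* 62M30, 60D05, 62G05, 62C20, 52A22

## 1. Introduction

The classical way to estimate the directional distribution of a fiber process is to count intersections with test sets and to invert a spherical integral transform. For thin fibers this is the cosine transform (see [10], [12], [15]). Thick fibers are commonly modelled by Poisson processes of cylinders [16], and their intersections with line segments lead to the sine transform. Hoffmann [11] proposed a least square estimator for this situation and studied its consistency and the convergence of its fitted values. The measurement errors are assumed there to be independent, which is justified when many images of the material are available.

These inversions are ill-posed. This leaves open whether the difficulty belongs to the estimation problem or to the way the measurements are taken. We therefore ask how accurately the directional distribution can be found from $n$ elementary measurements if the observer is free to place them.

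For noisy hit-or-miss measurements, with intensity and radii between known bounds, we answer this question up to constant factors. Test segments in independent samples cannot achieve a worst-case Wasserstein error below order $n^{-1/8}$. The optimal order is $\log n/\sqrt n$, and it is attained within a single sample. In effect, $n$ probes are worth as much as $n/\log n$ directly observed fiber directions. These results are stated in Section 2.

In Section 3 we show that neither segments nor sequential decisions are needed, provided the directions are not too concentrated. It suffices to test $n$ uniform random points in a ball of the right size. In independent samples such points would measure only the volume fraction, so all the directional information comes from the dependence between the measurements. We know of no earlier minimax result over sampling designs for this model.

The point counting estimator combines the Hough transform [7] with a threshold rule familiar from noisy group testing [3]. The rates for directly observed directions go back to [2] and [8]. Our lower bounds use wavelet perturbations as in [14], Lipschitz truncation as in [4], and the idea, found in [9], of disclosing whatever has been queried too often. The main new estimate is Lemma 3. The proofs are collected in the Appendix.

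## 2. Estimation from finitely many probes

### 2.1. Preliminaries and notation

For $u,v\in S^2$, let $L(u)$ be the line spanned by $u$, let $B(u)$ be the unit disc in $u^\perp$, and let $\angle(u,v)\in[0,\pi/2]$ be the angle between $L(u)$ and $L(v)$. Put $\delta_u^e=(\delta_u+\delta_{-u})/2$. The sine transform of an even measure $\mu$ is
$$\mathbf S(\mu)(v)=\int_{S^2}\sin\angle(u,v)\,\mu(du).$$
The Wasserstein distance $W_1(\mu,\mu')$ of two probability measures is the supremum of $\int f\,d(\mu-\mu')$ over all 1-Lipschitz $f$. We write $d_P$ for the Prohorov distance and $\operatorname{KL}$ for the Kullback–Leibler divergence.

Fix $0<\gamma_0\le\gamma_1$ and $0<r_0\le r_1$. Let $X$ be a Poisson process of cylinders with intensity measure
$$\Theta(\cdot)=\gamma\int_{S^2}\int\int_{u^\perp}\mathbf 1\{rB(u)+L(u)+y\in\cdot\}\,dy\,\mathbb Q(dr)\,\mu(du),\tag{2.1}$$
and let $Z$ be its union set. The unknown parameters are $\gamma\in[\gamma_0,\gamma_1]$, a distribution $\mathbb Q$ on $[r_0,r_1]$ with moments $R^{(1)},R^{(2)}$, and an even probability measure $\mu$. For the Mecke formula and other facts on Poisson processes, see [13].

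Let $\eta\in[0,1/2)$ be known. A *probe* is a compact set $K$ of diameter at most one. Its *reading* is $\mathbf 1\{Z\cap K\ne\emptyset\}$, reversed with probability $\eta$ independently of everything else. A *design* chooses probes $K_1,\dots,K_n$, each as a measurable function of the earlier readings and of an independent randomization. For $d\in\{W_1,d_P\}$, put
$$\mathcal R_n(d)=\inf_{\text{design},\,\hat\mu}\ \sup_{\gamma,\mathbb Q,\mu}\ \mathbb E\,d(\hat\mu,\mu).$$

Throughout, $n$ is sufficiently large. The positive constants $c,C$, and those implied by $\asymp$ and $O(\cdot)$, depend only on $\gamma_0,\gamma_1,r_0,r_1,\eta$ unless stated otherwise.

We need two lemmas of a standard kind. The first is a form of Assouad's lemma [17].

**Lemma 1.** *Let $\mu_\varepsilon$, $\varepsilon\in\{-1,1\}^I$, be a finite family of parameters, and let $P_\varepsilon$ be the law of the data. Choose $\varepsilon$ uniformly, and let $\varepsilon'$ be a conditionally independent copy of $\varepsilon$ given the data. Then every estimator has maximal risk at least $\frac12\mathbb E\,d(\mu_\varepsilon,\mu_{\varepsilon'})$.*

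*Let $\varepsilon^j$ denote $\varepsilon$ with its $j$th sign reversed. If $I'\subseteq I$ satisfies $\sum_{j\in I'}\operatorname{KL}(P_\varepsilon,P_{\varepsilon^j})\le|I'|/2$ for all $\varepsilon$, then*
$$\sum_{j\in I'}\Pr(\varepsilon_j\ne\varepsilon_j')\ge|I'|/4.$$

Call a measure $\hat\xi$ a *$(\delta,D)$-perturbation* of $\xi$ if it arises by moving the mass of $\xi$ over distances at most $\delta$ and then adding a signed measure of total variation at most $D$.

**Lemma 2.** *Let $N\ge2$, and let $\xi$ be a random measure on $S^2$ with $\mathbb E\xi=\alpha\mu$, where $c\le\alpha\le C$. Suppose that $\operatorname{Var}\int f\,d\xi\le CN^{-1}\int f^2d\mu$ for all bounded measurable $f$. Let $\hat\xi$ be a $(\delta,D)$-perturbation of $\xi$, where $D$ may be random. Let $\hat\mu=\hat\xi/\hat\xi(S^2)$, chosen arbitrarily if $\hat\xi=0$. Then*
$$\mathbb EW_1(\hat\mu,\mu)\le C\Big(\sqrt{\frac{\log N}N}+\delta+\mathbb E\min\{D,1\}\Big),$$
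$$\mathbb Ed_P(\hat\mu,\mu)\le C\big(N^{-1/4}+\delta+\mathbb E\min\{D,1\}\big).$$

### 2.2. Independent samples

For a segment of length $l$ and direction $v$, formula (2.1) gives
$$\Pr(Z\cap[0,lv]=\emptyset)=\exp\big(-\pi\gamma R^{(2)}-2l\gamma R^{(1)}\mathbf S(\mu)(v)\big).\tag{2.2}$$
A segment placed in a sample of its own thus measures one value of the sine transform. The following bound serves as a benchmark.

**Proposition 1.** *Suppose that the $n$ probes are segments and that each is applied to a new independent copy of $Z$. Then every estimator satisfies*
$$\sup_\mu\mathbb EW_1(\hat\mu,\mu)\ge cn^{-1/8},$$
*even if $\gamma$ and $\mathbb Q$ are known and $\mu$ has a density bounded by a suitable absolute constant. The same holds for $n$ values of $\mathbf S(\mu)$ with independent Gaussian errors of a fixed positive variance, on which $c$ then depends.*

The second assertion applies in particular to the least square estimator of [11].

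### 2.3. Rate of convergence

**Theorem 1.** *Let $0<\eta<1/2$. Then*
$$\mathcal R_n(W_1)\asymp\frac{\log n}{\sqrt n},\qquad \mathcal R_n(d_P)\asymp\Big(\frac{\log n}n\Big)^{1/4}.$$
*The upper bounds are attained by a sequential design of segments in one sample, and they also hold for $\eta=0$.*

*The lower bounds remain true if $\gamma$ is known, all radii equal $r_0$, the density of $\mu$ is bounded by a suitable absolute constant, and the observer may distribute the probes over independent copies of $Z$.*

The upper bounds place no restriction on $\mu$. The design behind them locates boundary points of $Z$ by binary search and reads off an axis from the curvature of the boundary. It requires extremely accurate positioning and is a theoretical device. A much simpler design is given in Section 3.

### 2.4. The information in a design

The lower bounds rest on the following lemma. Here $\gamma$ is fixed, all radii equal $r_0$, and $P_\mu$ is the law of the data under an arbitrary fixed design.

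**Lemma 3.** *Let $0<\eta<1/2$, $a\le1/2$, and let $m>0$ be sufficiently small. Let $A_1,\dots,A_J\subseteq S^2$ be disjoint symmetric Borel sets with $\mu(A_j)\le m$. Let $\mu_j$ be even probability measures that agree with $\mu$ outside $A_j$ and satisfy $|\log(d\mu_j/d\mu)|\le a$. Then*
$$\sum_{j=1}^J\operatorname{KL}(P_\mu,P_{\mu_j})\le C\,(a^2+m^{4/3})\,\frac n{\log(1/m)}.$$

Informally, a cylinder with direction in $A_j$ emerges from the noise only after about $\log(1/m)$ probes have hit it, and one probe cannot serve two of the sets $A_j$ in this way.

Much richer probes improve the rates only by logarithmic factors.

**Theorem 2.** *If each probe discloses all cylinders of $X$ that meet it, the minimax rates are $\sqrt{\log n/n}$ for $W_1$ and $n^{-1/4}$ for $d_P$.*

Hence the minimax risk for error-free readings, for exact intersection counts, and for exact chord measurements lies between the rates of Theorems 2 and 1. For $\eta=0$ we do not know the exact power of the logarithm.

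## 3. Parameter estimation by point counting

### 3.1. Preliminaries and notation

In this section the cross sections need not be circular. The axes form a stationary Poisson line process with intensity $\gamma\in[\gamma_0,\gamma_1]$ and directional distribution $\mu$. An axis with direction $u$ is independently marked with a compact convex base lying between $r_0B(u)$ and $r_1B(u)$. The law of the base is unknown and may depend on $u$. We again write $\Theta$ for the intensity measure. Put
$$\omega_\mu(t)=(\mu\otimes\mu)\{(u,v):\angle(u,v)\le t\},\qquad q=e^{-\pi\gamma_1r_1^2},\qquad \varrho=13r_1,$$
and let $R=\sqrt{n/(A\log n)}$ with a sufficiently large constant $A$.

Write a line as $\ell=(u,y)$, where $y\in u^\perp$ is its point nearest to the origin. Define the metric
$$d_R(\ell,\ell')=R\,\angle(u,u')+\|y-y'\|.$$
Let $\mathcal L_R$ be the set of lines with $\|y\|\le R$, and fix a maximal $(r_0/2)$-separated subset $\mathcal N\subset\mathcal L_R$. For $\ell\in\mathcal N$, the tube
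$$T(\ell)=y+[-Ru,Ru]+\tfrac{r_0}2B(u)$$
lies in the centered ball of radius $2R$. It occupies the fraction $p_R=3r_0^2/(64R^2)$ of that ball.

### 3.2. Parameter estimation

Choose $x_1,\dots,x_n$ independently and uniformly in this ball. Let $\zeta_1,\dots,\zeta_n$ be the readings of these one-point probes. Call $\ell\in\mathcal N$ *accepted* if
$$\sum_{i:\,x_i\in T(\ell)}(1-\eta-\zeta_i)\le\frac{(1-2\eta)\,q\,np_R}{16}.\tag{3.1}$$
Select greedily a maximal set $\mathcal S$ of accepted lines with mutual distances greater than $2\varrho$. Define
$$\hat\gamma=\frac{|\mathcal S|}{\pi R^2},\qquad\hat\mu=\frac1{|\mathcal S|}\sum_{(u,y)\in\mathcal S}\delta^e_u,$$
with $\hat\mu$ uniform if $\mathcal S$ is empty. No integral transform is inverted.

**Theorem 3.** *Let $0\le\eta<1/2$. For every model of Section 3.1,*
$$\mathbb EW_1(\hat\mu,\mu)\le C\Big(\frac{\log n}{\sqrt n}+\omega_\mu(1/R)\Big),$$
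$$\mathbb Ed_P(\hat\mu,\mu)\le C\Big(\Big(\frac{\log n}n\Big)^{1/4}+\omega_\mu(1/R)\Big),$$
$$\mathbb E|\hat\gamma-\gamma|\le C\Big(\sqrt{\frac{\log n}n}+\omega_\mu(1/R)\Big).$$

Together with the lower bounds of Theorem 1, this yields the following.

**Corollary 1.** *The estimators $\hat\gamma$ and $\hat\mu$ are consistent whenever $\mu$ has no atoms. If $\eta>0$ and $M$ is a sufficiently large constant, then on the class*
$$\omega_\mu(t)\le Mt\quad\text{for all }t>0\tag{3.2}$$
*point counting attains the minimax rates over all sequential designs in both metrics, with constants depending also on $M$.*

Condition (3.2) holds, for some $M$, for every square integrable density on the sphere. It also holds for bounded densities on a great circle, which describe fibers parallel to a plane. We do not know whether a non-sequential design can attain these rates for all $\mu$.

## Appendix. Proofs

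**Proof of Lemma 1.** The pairs $(\hat\mu,\varepsilon)$ and $(\hat\mu,\varepsilon')$ have the same law, so the first claim follows from the triangle inequality. If $\pi_j$ is the posterior probability of $\varepsilon_j=1$, then
$$\Pr(\varepsilon_j\ne\varepsilon_j')=2\mathbb E\pi_j(1-\pi_j)\ge\mathbb E\min\{\pi_j,1-\pi_j\}\ge\tfrac12\Big(1-\mathbb E\sqrt{\operatorname{KL}(P_\varepsilon,P_{\varepsilon^j})/2}\Big)$$
by convexity of total variation and Pinsker's inequality. Average over $I'$ and apply Jensen's inequality. $\square$

**Proof of Lemma 2.** We follow [5] and [8]. Put $\nu=\xi-\alpha\mu$, and let $\|\nu\|_*$ be the supremum of $\int f\,d\nu$ over 1-Lipschitz $f$ with $|f|\le1$. Such functions are bounded in the Sobolev space $H^1(S^2)$, and the heat semigroup at time $1/N$ changes them uniformly by $O(N^{-1/2})$.

Let $Y_{lj}$ be orthonormal spherical harmonics. By the addition formula, $\sum_j\mathbb E(\int Y_{lj}\,d\nu)^2\le C(2l+1)/N$. The Cauchy–Schwarz inequality therefore gives
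$$\mathbb E\|\nu\|_*\le\frac C{\sqrt N}+C\Big(\sum_{l\ge0}\frac{(2l+1)e^{-2l(l+1)/N}}{N(1+l(l+1))}\Big)^{1/2}\le C\sqrt{\frac{\log N}N}.$$
Next partition $S^2$ into $O(N^{1/2})$ cells $E_i$ of diameter at most $N^{-1/4}$. Then $\mathbb E\sum_i|\nu(E_i)|\le C\sum_i\sqrt{\mu(E_i)/N}\le CN^{-1/4}$.

Let $\xi'$ be $\xi$ after its mass has been moved. The total variation of $\hat\mu-\xi'/\alpha$ is at most $D'=(2D+|\nu(S^2)|)/\alpha$. Hence
$$W_1(\hat\mu,\mu)\le D'+\frac{\delta\,\xi(S^2)+\|\nu\|_*}\alpha,\qquad d_P(\hat\mu,\mu)\le D'+\delta+N^{-1/4}+\frac1\alpha\sum_i|\nu(E_i)|.$$
Both distances are at most 2, so taking expectations proves the lemma. $\square$

For the lower bounds, fix a smooth bi-Lipschitz chart $\chi$ from $[0,1]^2$ into a spherical cap of angular radius $\pi/8$. We identify a measure on the square with the even part of its image. Bounded densities remain bounded, and the spherical $W_1$ distance is at least $c$ times the planar one.

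Let $\psi$ be a compactly supported orthonormal $C^1$ wavelet with at least three vanishing moments [6]. Put
$$\varphi_{iz}(x)=\psi(2^ix_1-z_1)\,\psi(2^ix_2-z_2),\qquad z\in\mathbb Z^2.$$
These functions are uniformly bounded and pairwise orthogonal. They annihilate quadratic polynomials and satisfy $\int\varphi_{iz}^2=4^{-i}$. For large $i$, choose a set $I_i$ of $\asymp4^i$ indices $z$ such that the $\varphi_{iz}$, $z\in I_i$, are supported in disjoint squares of side $C2^{-i}$ inside $(0,1)^2$.

**Proof of Proposition 1.** Choose $i$ with $h=2^{-i}\asymp n^{-1/8}$. Use the densities $1+b\sum_{z\in I_i}\varepsilon_z\varphi_{iz}$ with a small constant $b$.

The function $x\mapsto\|\chi(x)\times v\|$ is Lipschitz, and its third derivatives are $O(\angle(\chi(x),v)^{-2})$. Let $u_z$ be the image of a point in the support of $\varphi_{iz}$. Taylor's formula gives
$$|\mathbf S(\varphi_{iz})(v)|\le Ch^3\big(1+\angle(u_z,v)/h\big)^{-2},\qquad\text{so}\qquad\sum_z\mathbf S(\varphi_{iz})(v)^2\le Ch^6$$
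for all $v$.

When $\varepsilon_z$ is reversed, one observation in direction $v$ contributes at most $Cb^2\mathbf S(\varphi_{iz})(v)^2$ to the divergence. For Gaussian errors this is immediate. For readings it follows from (2.2), since that probability is bounded away from 0 and 1. By the chain rule, the average divergence over $z$ is at most $Cb^2nh^8\le1/2$.

Now apply Lemma 1. Testing against the $C$-Lipschitz function $h\sum_z(\varepsilon_z-\varepsilon'_z)\varphi_{iz}$ gives $\mathbb EW_1(\mu_\varepsilon,\mu_{\varepsilon'})\ge ch$. $\square$

**Proof of Lemma 3.** Put
$$\kappa=\frac{1-\eta}\eta,\qquad k=\Big\lfloor\frac{\log(1/m)}{8\log\kappa}\Big\rfloor,\qquad w=\kappa^k\le m^{-1/8},\qquad m_j=\mu(A_j).$$
The only geometric fact needed is that, for every probe $K$,
$$\Theta\{F:\ F\cap K\ne\emptyset,\ F\text{ has direction in }A_j\}\le Cm_j.\tag{A.1}$$
This holds under both $\mu$ and $\mu_j$. Independent copies of $Z$ are covered by labelling each cylinder and probe with the number of its copy. We condition on the randomization of the design and fix $j$.

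*Step 1: Additional information.* We enlarge the data, without changing the design. This can only increase the divergence.

At the start, disclose all cylinders of $X$ with direction outside $A_j$. Their law is the same under $\mu$ and $\mu_j$. Let $\mathcal U$ be the part of the space of cylinders not yet inspected. Initially it consists of all cylinders with direction in $A_j$. Call a probe *active* if it meets no disclosed cylinder at the time it is applied.

After each reading, inspect the set of those $F\in\mathcal U$ that now meet $k$ active probes. Do this in a fixed order, given by a Borel embedding of the space of cylinders in $\mathbb R$. One *inspection step* discloses the next cylinder of $X$ in this set, or the fact that there is none, and removes the part traversed from $\mathcal U$. By (A.1), finitely many steps suffice almost surely. At every stage, each $F\in\mathcal U$ meets at most $k$ of the active probes read so far.

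*Step 2: Conditional intensities.* Let $Y$ be the restriction of $X$ to $\mathcal U$. By induction, using Bayes' formula and the independence property of Poisson processes, the conditional law of $Y$ has a density with respect to the Poisson law on $\mathcal U$ proportional to
$$G(Y)=\prod_t\kappa_t^{\mathbf 1\{Y\text{ meets }K_t\}}.$$
The product runs over the probes already read that meet no cylinder disclosed so far. All these probes are active. Here $\kappa_t=\kappa$ for the reading 1 and $\kappa_t=1/\kappa$ for the reading 0. The function $G$ is the same under $\mu$ and $\mu_j$.

Adding a cylinder $F\in\mathcal U$ multiplies $G$ by a factor in $[1/w,w]$. By the Mecke formula, the conditional intensity measure of $Y$ is
$$\Lambda(dF)=\mathbb E\Big[\frac{G(Y\cup\{F\})}{G(Y)}\,\Big|\,\text{past}\Big]\Theta(dF)\le w\,\Theta(dF).$$
In the same way, its conditional second factorial moment measure is at most $w^2\,\Theta\otimes\Theta$.

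The ratio inside the expectation equals $G(\{F\})$ unless $Y$ meets one of the at most $k$ active probes met by $F$. By (A.1), this exception has conditional probability at most $Ckwm$. Even then, the ratio differs from $G(\{F\})$ by a factor in $[1/w,w]$. Therefore
$$\Lambda(dF)=G(\{F\})\big(1+O(kw^2m)\big)\Theta(dF).$$
The same argument applies to the conditional intensity $\Lambda'$ under $\mu_j$. Since $kw^2m\le km^{3/4}$, we obtain for small $m$
$$\Big|\log\frac{d\Lambda}{d\Lambda'}\Big|\le\Delta:=a+m^{2/3}\le1.\tag{A.2}$$

*Step 3: Divergence of one step.* The reading of an inactive probe contributes nothing.

For an active probe $K$, the conditional probability of a hit is
$$\Lambda\{F:F\cap K\neq\emptyset\}+O(w^2m_j^2).$$
By (A.2) and $wm\le\Delta$, its values under $\mu$ and $\mu_j$ differ by at most $C\Delta wm_j$. The probabilities of the two readings lie in $[\eta,1-\eta]$. Hence the reading contributes at most $C\Delta^2w^2m\,m_j$.

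In an inspection step, the hazard measure of the first cylinder is, at $F$, the conditional intensity given that no earlier cylinder was found. This is again a past of the kind treated in Step 2. The two hazard measures $\lambda,\lambda'$ are thus diffuse, and $x=\log(d\lambda/d\lambda')$ satisfies $|x|\le\Delta$. The conditional divergence of the step is
$$\mathbb E\int_{\text{part traversed}}(x-1+e^{-x})\,d\lambda\le\Delta^2\,\mathbb E\lambda(\text{part traversed})=\Delta^2\Pr(\text{a cylinder is found}).$$

Let $H_j$ be the total number of cylinders found by inspection. The chain rule gives
$$\operatorname{KL}(P_\mu,P_{\mu_j})\le C\Delta^2nw^2m\,m_j+\Delta^2\,\mathbb E_\mu H_j.\tag{A.3}$$

*Step 4: Summation over $j$.* Let $N_{tj}$ be the number of undisclosed cylinders of $X$ meeting $K_t$ when it is applied, if $K_t$ is active. Otherwise put $N_{tj}=0$. Every cylinder found by inspection has met $k$ active probes while undisclosed, so
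$$kH_j\le\sum_tN_{tj}\le\sum_t\big(\mathbf 1\{N_{tj}\ge1\}+N_{tj}(N_{tj}-1)\big).$$
By Step 2, $\mathbb E_\mu N_{tj}(N_{tj}-1)\le Cw^2m\,m_j$.

If $N_{tj}\ge1$, then $K_t$ meets $Z$ and all cylinders of $X$ meeting it have direction in $A_j$. The probes do not depend on $j$, so this happens for at most one $j$. Consequently
$$\sum_j\mathbb E_\mu H_j\le n(1+Cw^2m)/k.$$
Sum (A.3) over $j$, using $\sum_jm_j\le1$ and $w^2m\le m^{3/4}$. This proves the lemma. $\square$

**Proof of Theorem 1.** *Lower bound for $W_1$.* Put $N=n/\log n$. Use all levels $i$ with $n^{1/2}\le4^i\le n^{3/4}$. Let $a_i=b2^i/\sqrt N$, where $b$ is a small constant, and let $\mu_\varepsilon$ have the density
$$f_\varepsilon=1+\sum_i\sum_{z\in I_i}a_i\varepsilon_{iz}\varphi_{iz}.$$
Since $\sum_ia_i\to0$, these densities lie between $1/2$ and $2$.

At level $i$, apply Lemma 3 with $m=C4^{-i}$ and $a=Ca_i$. Here $\log(1/m)\asymp\log n$ and $m^{4/3}\le a_i^2$ for large $n$. The sum of the divergences is thus at most $Ca_i^2N=Cb^24^i$. For small $b$, Lemma 1 applies at every level.

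Put $g=f_\varepsilon-f_{\varepsilon'}$ and
$$h=\sum_{i,z}a_i4^{-i}(\varepsilon_{iz}-\varepsilon'_{iz})\varphi_{iz},\qquad s^2=\sum_ia_i^24^{-i}\asymp\frac{\log n}N.$$
Orthogonality and Lemma 1 give $\mathbb E\int hg\ge cs^2$.

As $\psi$ has a compactly supported primitive, $g=\partial_1\Gamma$, where $\Gamma$ is obtained by integrating term by term. At a given point, each level contributes at most one term to $\Gamma$ and to $\nabla h$, of size $O(a_i2^{-i})$. Each of $\varepsilon$ and $\varepsilon'$ consists of independent signs. Khintchine's inequality, applied to the two parts separately, yields
$$\mathbb E\|\Gamma\|_2^2\le Cs^2,\qquad\mathbb E\|\nabla h\|_4^4\le Cs^4.$$

Let $M^*$ be the Hardy–Littlewood maximal function of $|\nabla h|$. By Lipschitz truncation [1], for each $\lambda>0$ there is a $C\lambda$-Lipschitz function $h_\lambda$ equal to $h$ on $\{M^*\le\lambda\}$. The maximal inequality in $L^4$ gives
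$$\|\nabla(h-h_\lambda)\|_2^2\le C\int_{M^*>\lambda}(M^*)^2\le C\lambda^{-2}\|\nabla h\|_4^4.$$
Integrating by parts,
$$C\lambda W_1(\mu_\varepsilon,\mu_{\varepsilon'})\ge\int h_\lambda g\ge\int hg-C\lambda^{-1}\|\Gamma\|_2\|\nabla h\|_4^2.$$
The right-hand side has expectation at least $cs^2-Cs^3/\lambda$. Take $\lambda$ to be a large multiple of $s$. Then Lemma 1 bounds the risk from below by $cs\asymp\sqrt{\log n/N}$, as required.

*Lower bound for $d_P$.* Put $t=N^{-1/4}$. Choose $J\asymp t^{-2}$ pairs of squares of side $t$ in $[0,1]^2$, all at mutual distance at least $t$. Let $\mu_\varepsilon$ spread the masses $(1\pm bt\varepsilon_j)/(2J)$ uniformly over the two squares of the $j$th pair.

Lemma 3, with $m=1/J$ and $a=Cbt$, bounds the sum of the divergences by $Cb^2t^2N\le J/2$. Suppose that $\varepsilon$ and $\varepsilon'$ differ in a fraction $\vartheta$ of their signs. The union of the squares on which $\mu_\varepsilon$ is the heavier measure then has excess mass $\vartheta bt$. Its $ct$-neighborhood meets no other square. For small $b$ this implies $d_P(\mu_\varepsilon,\mu_{\varepsilon'})\ge\vartheta bt$, and Lemma 1 gives the bound $cN^{-1/4}$.

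*Upper bounds.* Define the free path
$$\tau(x,v)=\min\big\{1,\inf\{s\ge0:x+sv\in Z\}\big\}.$$
For $s<1$, the probe $[x,x+sv]$ asks whether $\tau(x,v)\le s$. By [9], one of $m$ ordered positions can be identified with failure probability $\delta$ from $C\log(m/\delta)$ comparisons that err independently with probability $\eta$. So $C\log n$ probes determine $\tau(x,v)$ to within $n^{-30}$, except with probability $n^{-2}$. We can afford $27N$ such measurements, for an integer $N\asymp n/\log n$. All succeed except with probability $O(1/n)$.

Choose sites $x_1,\dots,x_N$ independently and uniformly in a ball of radius $n^2$. For each site and each standard basis vector $e_i$, measure $\tau(x_j+y,e_i)$ at the nine points $y$ of the grid $n^{-10}\{-1,0,1\}^2\subset e_i^\perp$.

The expected number of cylinders passing within distance 2 of two sites is $O(N^2n^{-4})$. We may replace these cylinders by independent Poisson copies, one for each site. Up to an event of probability $O(n^{-2})$, the configurations seen from the sites are therefore independent and identically distributed.

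Write $\tau_{ij}=\tau(x_j,e_i)$. If $0<\tau_{ij}<1$, let $U_{ij}$ be the direction of the first cylinder met. Cylinders entered at distance $s>0$ along the ray have intensity $2\gamma R^{(1)}\sin\angle(u,e_i)\,ds\,\mu(du)$. The Mecke formula gives
$$\mathbb E\big[\mathbf 1\{0<\tau_{ij}<1\}\delta^e_{U_{ij}}\big](du)=2\gamma R^{(1)}\,\mathbb E\tau_{ij}\,\sin\angle(u,e_i)\,\mu(du).$$
By (2.2), $\mathbb E\tau_{ij}\ge c$. The function $\sigma(u)=\sum_i\sin\angle(u,e_i)$ is Lipschitz with values in $[2,3]$. Hence
$$\xi=\frac1N\sum_{j=1}^N\sum_{i=1}^3\frac{\mathbf 1\{0<\tau_{ij}<1\}}{\sigma(U_{ij})\,\mathbb E\tau_{ij}}\,\delta^e_{U_{ij}}\tag{A.4}$$
satisfies the assumptions of Lemma 2 with $\alpha=2\gamma R^{(1)}$.

It remains to recover the $U_{ij}$. Call $(i,j)$ *regular* if $\tau_{ij}\in\{0,1\}$ or if all the following hold:

- $2/n\le\tau_{ij}\le1-2/n$;
- the angle $\theta=\angle(U_{ij},e_i)$ satisfies $\sin\theta\ge1/n$;
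- the first cylinder, of radius $r$, has its axis within $r-1/n$ of the test line;
- no other cylinder comes within $2/n$ of $[x_j,x_j+\tau_{ij}e_i]$.

By the Mecke formula, a pair is irregular with probability $O(1/n)$.

Consider a regular pair with $0<\tau_{ij}<1$, and move the site to the origin. Let $p$ be a point on the axis. Choose an orthonormal basis $b_1,b_2$ of $U_{ij}^\perp$ with $b_1\perp e_i$ and $\langle b_2,e_i\rangle=\sin\theta$. The ray from $y\in e_i^\perp$ enters the cylinder at distance
$$\phi(y)=-\frac{\langle y-p,b_2\rangle+\sqrt{r^2-\langle y-p,b_1\rangle^2}}{\sin\theta}.$$
For $\|y\|\le1/(2n)$, the derivatives of $\phi$ of orders one to three are $O(n^4)$. By regularity, $\phi$ equals the free path at all nine grid points. Finite differences thus give its gradient and Hessian at 0 with error $O(n^{-6})$.

The Hessian is $\lambda\, b_1\otimes b_1$ with $\lambda\ge1/r_1$. A unit vector $b_0\in e_i^\perp$ spanning its kernel is therefore determined, up to sign, with error $O(n^{-6})$. The vector $b_0+\partial_{b_0}\phi(0)e_i$ has length at least one and is parallel to $U_{ij}$. This determines $\pm U_{ij}$ with error $O(n^{-2})$.

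Define $\hat\xi$ as in (A.4), using the computed directions. Retain the pairs whose measured free path lies in $[1/n,1-1/n]$, and replace $\mathbb E\tau_{ij}$ by the average over $j$ of the measured free paths. These averages have mean error $O(N^{-1/2})$. Hence $\hat\xi$ is a $(1/n,D)$-perturbation of $\xi$ with $\mathbb E\min\{D,1\}\le CN^{-1/2}$. Lemma 2 completes the proof. $\square$

**Proof of Theorem 2.** Three segments per site now give $\tau_{ij}$ and $U_{ij}$ exactly. The upper bounds above therefore hold with $N\asymp n$.

In the setting of Lemma 3, each probe discloses $X$ on a new region determined by the past. By (A.1) and the formula for the divergence of Poisson laws, it contributes at most $Ca^2m_j$ to $\operatorname{KL}(P_\mu,P_{\mu_j})$. Thus $\sum_j\operatorname{KL}(P_\mu,P_{\mu_j})\le Ca^2n$, and both lower bound arguments apply with $N=n$. $\square$

**Proof of Theorem 3.** Identify antipodal directions. Partition the directions into the Voronoi cells $E_i$ of a maximal $1/(2R)$-separated set, and put $m_i=\mu(E_i)$. Then $\sum_im_i^2\le\omega_\mu(1/R)$. A cap of radius $t/R$, $t\ge1$, meets $O(t^2)$ cells. Therefore the symmetric matrix
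$$\big(e^{-cR\operatorname{dist}(E_i,E_j)}\big)_{i,j}\tag{A.5}$$
has bounded row sums, and hence bounded norm on $\ell^2$.

The lines of $\mathcal L_R$ with direction in one cell have their points $y$ in a flat cylinder of radius $R$ and height 2. So each cell carries $O(R^2)$ lines of $\mathcal N$, and $|\mathcal N|=O(R^4)$.

*Step 1: The test.* Let $V(\ell)$ be the fraction of $T(\ell)$ not covered by $Z$. Given $Z$, the left-hand side of (3.1) is a sum of $n$ independent terms bounded by 1. Its mean is $(1-2\eta)np_RV(\ell)$, and its variance is at most $np_R=(3r_0^2/64)A\log n$. For large $A$, Bernstein's inequality shows that, with probability at least $1-n^{-2}$,
$$V(\ell)=0\ \Longrightarrow\ \ell\text{ is accepted}\ \Longrightarrow\ V(\ell)\le q/8\qquad\text{for all }\ell\in\mathcal N.\tag{A.6}$$
The exceptional event is negligible, since the metrics are bounded and $\hat\gamma=O(n)$.

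*Step 2: Spurious lines.* Call $\ell=(u,y)\in\mathcal N$ *spurious* if $V(\ell)\le q/8$ although no axis of $X$ lies within $d_R$-distance $\varrho$ of $\ell$. We claim that
$$\mathbb E\,\#\{\text{spurious lines}\}\le CR^2\omega_\mu(1/R).\tag{A.7}$$

Fix $\ell$. For a cylinder $F$ with axis $\ell'=(u',y')$, let $\theta=\angle(u,u')$, and let $w(F)$ be the fraction of $T(\ell)$ covered by $F$. Put $r=3r_1/2$. If $F$ meets the cross section of the tube at $y+tu$, then this point is within $r$ of $\ell'$. Such values of $t$ lie in an interval of length $2r/\sin\theta$. This gives the first bound below, and Fubini's theorem gives the second:
$$w(F)\le\frac r{R\sin\theta},\qquad\int w\,d\Theta\le\pi\gamma_1r_1^2.\tag{A.8}$$

If $w(F)\ge1/2$, then $R\sin\theta\le2r$, $\operatorname{dist}(y,\ell')\le3r$ and $|\langle y,u'\rangle|\le2r$. It follows that $d_R(\ell,\ell')\le\pi r+5r\le\varrho$.

For a spurious line, all cylinders of $X$ thus have $w<1/2$, and at least two of them meet the tube. Among those meeting it, take $F_1,F_2$ with the smallest angles $\theta_1\le\theta_2$. Let $Z_\theta$ be the union of the cylinders of $X$ with angle at least $\theta$. The Mecke formula gives
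$$\Pr(\ell\text{ is spurious})\le\iint\Pr(\Phi\le q/8)\,\Theta(dF_1)\,\Theta(dF_2).$$
Here $\Phi$ is the fraction of $T(\ell)$ outside $F_1\cup F_2\cup Z_{\theta_2}$. The integral runs over pairs that meet the tube and satisfy $\theta_1\le\theta_2$ and $w(F_1)<1/2$.

Suppose that $R\theta_2$ exceeds a suitable constant. Then $w(F_2)\le1/4$, and so $\mathbb E\Phi\ge q/4$. We use the following inequality of Wu [18]. If adding one point changes a Poisson functional $\Psi$ by at most $b$, and the integral of the squared change with respect to the intensity measure is at most $v$, then
$$\Pr(\Psi-\mathbb E\Psi\ge t)\le\exp\Big(-\frac t{2b}\log\Big(1+\frac{bt}v\Big)\Big).$$
By (A.8), this applies to $\Psi=-\Phi$ with $b=C/(R\theta_2)$ and $v=\pi\gamma_1r_1^2b$. Hence $\Pr(\Phi\le q/8)\le Ce^{-cR\theta_2}$. For bounded $R\theta_2$ this estimate is trivial.

The cylinders meeting the tube with direction in $du'$ have intensity at most $C(1+R\theta)\,\mu(du')$. After decreasing $c$, we obtain
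$$\Pr(\ell\text{ is spurious})\le C\Big(\int e^{-cR\angle(u,u')}\mu(du')\Big)^2.$$
Sum over the $O(R^2)$ lines in each cell and use the norm bound for (A.5). This gives $CR^2\sum_im_i^2$ and proves (A.7).

*Step 3: Matching.* Call an axis in $\mathcal L_R$ *crowded* if another axis lies within $6\varrho$ of it. By the Mecke formula and (A.5), the expected number of crowded axes is at most
$$CR^2\omega_\mu(6\varrho/R)\le CR^2\omega_\mu(1/R).$$

Assume (A.6). Assign to each non-spurious line of $\mathcal S$ an axis within distance $\varrho$. The separation of $\mathcal S$ makes this assignment injective, and its values lie in $\mathcal L_{R+\varrho}$.

Conversely, let $\ell'\in\mathcal L_R$ be an axis. Some $\ell\in\mathcal N$ lies within $r_0/2$ of it. The tube $T(\ell)$ is then contained in the corresponding cylinder, so $\ell$ is accepted. By maximality, some line of $\mathcal S$ lies within $3\varrho$ of $\ell'$. If $\ell'$ is not crowded, this line is either assigned to $\ell'$ or spurious. Moreover, a spurious line lies within $3\varrho$ of at most one uncrowded axis.

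The lines of $\mathcal S$ and the axes in $\mathcal L_R$ are thus matched with angular error at most $\varrho/R$. The number left unmatched is at most the number of crowded axes, plus twice the number of spurious lines, plus the number of axes in $\mathcal L_{R+\varrho}\setminus\mathcal L_R$. The last number has expectation $O(R)$.

Consequently $\hat\gamma\hat\mu$ is a $(\varrho/R,D)$-perturbation of
$$\xi=\frac1{\pi R^2}\sum_{\text{axes }(u,y)\in\mathcal L_R}\delta_u^e,\qquad\text{with}\qquad\mathbb ED\le C\big(1/R+\omega_\mu(1/R)\big).$$
The directions in this sum form a Poisson process with intensity measure $\pi R^2\gamma\mu$. Lemma 2, with $N=R^2$, gives the first two assertions. The third follows from $|\hat\gamma-\gamma|\le D+|\xi(S^2)-\gamma|$. $\square$
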